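# Optimal Rates for Approximate Nash Equilibrium Seeking in Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how fast the players of a merely monotone game can find a joint action from which nobody gains much by deviating. Rates in such games are usually proved for the gap function of the associated variational inequality, and the standard passage to the gain from deviation loses a square root. We show that the true loss is a logarithm, and that the averaged extragradient method does incur it. We then develop a nested averaging procedure that loses only a constant. With $k$ evaluations of the pseudo-gradient, it finds an $O(L/k+(M+\sigma)/\sqrt k)$-approximate Nash equilibrium, where $L$, $M$, and $\sigma$ measure smoothness, nonsmoothness, and noise. This rate is optimal. The procedure can be run over any connected communication graph.

## 1 INTRODUCTION

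In a non-cooperative game, each player minimizes a cost that also depends on the actions of the others. A joint action is an $\varepsilon$-approximate Nash equilibrium if no player can lower its cost by more than $\varepsilon$ on its own. We call the smallest such $\varepsilon$ the *Nash gap*. When the pseudo-gradient of the game is monotone, equilibria are computed by methods for variational inequalities, and these methods control a different quantity, the weak *gap function*. Mirror-prox [15] and operator extrapolation [12] reduce the gap function at the rate $O(1/k)$ in smooth problems. Stochastic mirror-prox [11] attains the optimal rate $O(L/k+(M+\sigma)/\sqrt k)$ in the presence of a nonsmooth component of size $M$ and noise of size $\sigma$.

The difference between the two criteria is visible in the work of Tatarenko and Nedić [19]. Their distributed Accelerated Direct Method (ADM) reduces the gap function at the rate $O(k^{-1/2+\epsilon})$. They show that a gap of size $\varepsilon$ implies a Nash gap of size $O(\sqrt\varepsilon)$, and so obtain the rate $O(k^{-1/4+\epsilon})$ for the players' incentives. This raises the question studied here: *how much must be lost in passing from the gap function to the Nash gap?*

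Averaging methods are known to lose nothing if every cost is concave in the opponents' actions and the sum of the costs is convex [7, 11, 16]. For general monotone games, existing bounds on the Nash gap go through a first-order residual at the output point. With exact Lipschitz gradients in Euclidean geometry, this gives $O(1/\sqrt k)$ for optimistic gradient play [9] and the optimal $O(1/k)$ for its anchored version [4]. With noise, recursive regularization [2] leads to residuals of order $1/\sqrt k$ up to logarithmic factors, in unconstrained [5] and recently in constrained problems [1, 14]. For instance, the noise term in [14] is of order $\sigma(\ln k)^{3/2}/\sqrt k$.

The residual approach has two limitations. It needs a continuous pseudo-gradient, and it cannot be free of logarithms, because a logarithmic factor is necessary for the residual even in smooth stochastic convex minimization [8].

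We bound the gain from a deviation directly and obtain three results.

1. A gap of size $\varepsilon$ implies a Nash gap of size $O(\varepsilon\ln(1/\varepsilon))$, without smoothness (Theorem 1). This doubles the exponent in the guarantee for ADM.
2. The logarithm is attained by the averaged iterates of mirror-prox in a smooth three-player game (Theorem 3).
3. Our main result is a procedure that removes the logarithm (Proposition 1 and Theorem 2). It reaches the optimal rate $O(L/k+(M+\sigma)/\sqrt k)$ for the Nash gap in every monotone game, in any proximal setup and with absolute constants.

To our knowledge, with noise or nonsmoothness this rate was known only for costs with additional structure, such as a potential or the concavity mentioned above.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(s)_+=\max\{s,0\}$. The space of joint actions has the dot product $\langle\cdot,\cdot\rangle$ and an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Expectation is denoted by $\mathbb E$.

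## 2 Approximate Equilibria in Convex Games

Player $i\in[n]$ has an action set $\Omega_i\subset\mathbb R^{d_i}$ and a cost $J_i(x_i,x_{-i})$ defined on $\Omega=\Omega_1\times\dots\times\Omega_n$.

**Assumption 1.** Each $\Omega_i$ is nonempty, convex, and compact. Each $J_i$ is continuous on $\Omega$ and convex in $x_i$.

**Definition 1.** A *pseudo-gradient* is a Borel mapping $F=(F_1,\dots,F_n)$ on $\Omega$ such that $F_i(x)$ is a subgradient of $J_i(\cdot,x_{-i})$ at $x_i$, for all $i$ and $x$.

**Assumption 2.** The game has a pseudo-gradient $F$ such that, for some $L,M\ge0$ and all $x,y\in\Omega$,
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|_*\le L\|x-y\|+M. \tag{1}$$

The monotone games of [19] satisfy (1) with $M=0$. Every bounded monotone pseudo-gradient satisfies (1) with $L=0$. We will use the finite constant
$$V=\sup_{x,y\in\Omega}\langle F(x)-F(y),x-y\rangle .$$

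**Assumption 3.** An oracle call at $x\in\Omega$ returns a vector $\tilde F$, whose $i$th block is observed by player $i$. Conditionally on the past, $\mathbb E\tilde F=F(x)$ and $\mathbb E\|\tilde F-F(x)\|_*^2\le\sigma^2$.

**Assumption 4.** The players communicate over a connected undirected graph of known diameter $\Delta\ge1$.

The last assumption is needed only for the distributed implementation in Corollary 2.

**Definition 2.** The *gap function* and the *Nash gap* at $y\in\Omega$ are
$$g(y)=\sup_{z\in\Omega}\langle F(z),y-z\rangle,\qquad \nu(y)=\max_{i\in[n]}\max_{z_i\in\Omega_i}\big[J_i(y)-J_i(z_i,y_{-i})\big].$$

**Remark 1.** The argument in [19] bounds $\nu(y)$ by the residual $\max_z\langle F(y),y-z\rangle$ and then bounds the residual by $O(\sqrt{g(y)})$. The second step is tight. For $F(x)=x$ on $[-1,1]$, we have $g(y)=y^2/4$, while the residual is $|y|+y^2$. An improvement must therefore avoid the first step.

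## 3 Algorithm Development

### 3.1 Nested Averaging

Let $\omega(x)=\sum_i\omega_i(x_i)$ be continuously differentiable and $1$-strongly convex on $\Omega$ with respect to $\|\cdot\|$. Fix a commonly known point $u_0\in\Omega$ and set
$$B(u,z)=\omega(z)-\omega(u)-\langle\nabla\omega(u),z-u\rangle,\qquad R^2=2\max_{z\in\Omega}B(u_0,z),$$
$$\mathcal P_u(\xi)=\arg\min_{z\in\Omega}\{\langle\xi,z\rangle+B(u,z)\}.$$
The mapping $\mathcal P_u$ splits over the players. In the *Euclidean setup*, $\omega=\frac12\|\cdot\|_2^2$ and $\mathcal P_u(\xi)$ is the projection of $u-\xi$ on $\Omega$. Since $\Omega$ has diameter at most $2R$,
$$V\le 4LR^2+2MR. \tag{2}$$
To exclude trivial cases, we assume $R>0$ and $L+M+\sigma>0$.

Our subroutine is stochastic mirror-prox [11]. For a mapping $H$, a horizon $T$, and a step size $\alpha$, it computes
$$w_t=\mathcal P_{u_t}(\alpha\xi_t),\qquad u_{t+1}=\mathcal P_{u_t}(\alpha\eta_t),\qquad t=0,\dots,T-1, \tag{3}$$
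where $\xi_t$ and $\eta_t$ are fresh estimates of $H(u_t)$ and $H(w_t)$. It returns $\bar w=\frac1T\sum_{t=0}^{T-1}w_t$. With the convention $1/0=\infty$, the standard step size is
$$\alpha(T)=\min\Big\{\frac1{2L},\ \frac{R}{2(M+\sigma)\sqrt T}\Big\}. \tag{4}$$

We apply the subroutine to a sequence of mappings that starts with $H_0=F$. Fix $\theta\in(0,1)$. Once stage $j$ has produced a point $x^j\in\Omega$, we define
$$Q_j(x)=(1-\theta)x^j+\theta x,\qquad H_{j+1}(x)=\tfrac12\big[H_j(x)+H_j(Q_j(x))\big]. \tag{5}$$
Thus $H_j(x)$ is an average of $2^j$ values of $F$ at points of $\Omega$. We estimate it by calling the oracle once at each of these points. After stage $m$, the output is
$$y=Q_0\circ\dots\circ Q_{m-1}(x^m)=(1-\theta)\sum_{j=0}^{m-1}\theta^jx^j+\theta^mx^m. \tag{6}$$

---

**Algorithm 1: Nested Averaging Method**

Choose an integer $m\ge0$. Set $\theta=1/16$ and $H_0=F$.

**for** $j=0,1,\dots,m$, all players do

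- run (3) on $H_j$ from $u_0$, with horizon $T_j=4^{m-j}$ and step size $\alpha(T_j)$;
- let $x^j$ be the returned average;
- if $j<m$, define $H_{j+1}$ by (5);

**end for**

Output $y$ given by (6).

---

Player $i$ computes only the $i$th block of (3), for which it needs only its own subgradients and the current joint point. On a graph, the players relay each new block to their neighbors, so that all of them know the joint point after $\Delta$ rounds. Each player can then form $x^j$ and the evaluation points locally.

**Remark 2.** An averaging method may never evaluate $F$ near its own output, and a profitable deviation can be hidden there (see Section 5). The second term of $H_{j+1}$ examines $H_j$ on a small copy of $\Omega$ around $x^j$. The first term prevents the resulting correction from destroying the guarantee already obtained. In convex minimization, stages of geometrically decreasing length were used to remove a logarithm in [10], and gradients were queried at averaged points in [6]. Those analyses rely on the values of a common objective, which a general monotone game does not have.

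## 4 Analysis

We first express the gain from a deviation as an integral along a segment.

**Lemma 1.** *Let Assumptions 1 and 2 hold and fix $y\in\Omega$. For $z\in\Omega$ and $t\in[0,1]$, put $z_t=y+t(z-y)$ and $\psi_z(t)=\langle F(z_t),y-z\rangle$. Then*
$$\psi_z(t)\le\min\{g(y)/t,\ g(y)+V\},\qquad t\in(0,1], \tag{7}$$
$$\nu(y)\le\sup\Big\{\int_0^1\psi_z(t)\,dt:\ z\in\Omega,\ \langle F(z),y-z\rangle\ge0\Big\}. \tag{8}$$

**Proof.** By monotonicity of $F$, the function $\psi_z$ is nonincreasing. We have $t\psi_z(t)=\langle F(z_t),y-z_t\rangle\le g(y)$ and $\psi_z(0)\le\psi_z(1)+V\le g(y)+V$. This proves (7).

Let $z$ differ from $y$ only in block $i$. For $s<t$, the subgradient inequality gives
$$(t-s)\psi_z(t)\le J_i(z_s)-J_i(z_t)\le(t-s)\psi_z(s).$$
Summing over finer and finer partitions yields $J_i(y)-J_i(z)=\int_0^1\psi_z$.

Let $t^*$ be the supremum of those $t\in(0,1]$ for which $\psi_z(t)\ge0$, with $t^*=0$ if there are none. Then $\int_0^1\psi_z\le\int_0^{t^*}\psi_z$. If $t^*=0$, this bound is zero, which is the value that the point $y$ contributes to (8). Otherwise, for $0<s<t^*$,
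$$\langle F(z_s),y-z_s\rangle=s\psi_z(s)\ge0,\qquad\int_0^1\psi_{z_s}=\int_0^s\psi_z .$$
Letting $s\uparrow t^*$ proves (8). ∎

Next we introduce a substitute for differences of objective values. For a monotone mapping $H$ on $\Omega$ and $y,z\in\Omega$, let
$$\Phi_H(y,z)=\inf_{X:\ \mathbb EX=y}\mathbb E\langle H(X),X-z\rangle,\qquad r_H(y)=\sup_{z\in\Omega}\Phi_H(y,z),$$
where $X$ ranges over random vectors taking finitely many values in $\Omega$. The representation of monotone operators by saddle functions goes back to Krauss [13], and $r_H$ is a version of the accuracy certificates of [16]. Taking $X$ uniform on the points $w_0,\dots,w_{T-1}$ shows that their average satisfies
$$r_H(\bar w)\le\mathrm{Reg}_H:=\max_{z\in\Omega}\frac1T\sum_{t=0}^{T-1}\langle H(w_t),w_t-z\rangle. \tag{9}$$

**Lemma 2.** *Let $H$ be monotone on $\Omega$. For all $y,z\in\Omega$:*

*(a) $\langle H(z),y-z\rangle\le\Phi_H(y,z)\le\langle H(y),y-z\rangle$. In particular, $\Phi_H(y,y)=0$, $0\le r_H(y)<\infty$, and $g\le r_F$.*

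*(b) $\Phi_H$ is convex in its first argument and concave in its second.*

*(c) $\Phi_H(y,z)+\Phi_H(z,y)\ge0$.*

**Proof.** For the first inequality in (a), take expectations in $\langle H(X),X-z\rangle\ge\langle H(z),X-z\rangle$. For the second, take $X\equiv y$.

Both $\mathbb EX$ and $\mathbb E\langle H(X),X-z\rangle$ are linear in the distribution of $X$, so mixing distributions proves convexity in $y$. As a function of $z$, $\Phi_H$ is an infimum of affine functions and is therefore concave.

For (c), let $X$ and $Z$ be independent with means $y$ and $z$. Then
$$0\le\mathbb E\langle H(X)-H(Z),X-Z\rangle=\mathbb E\langle H(X),X-z\rangle+\mathbb E\langle H(Z),Z-y\rangle,$$
and it remains to take the infima. ∎

To follow $\Phi_H$ along a segment, we define, for $\rho>0$,
$$\chi_H(y,z;\rho)=(1+\rho)\,\Phi_H\Big(y,\frac{y+\rho z}{1+\rho}\Big).$$
The next lemma describes one nesting step. It bounds a short deviation for the old mapping by a longer deviation for the new one, with an error proportional to the length parameter $\rho$.

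**Lemma 3.** *Let $A$ be monotone on $\Omega$, $a\in\Omega$, and $\varepsilon=r_A(a)$. Put $Q(x)=(1-\theta)a+\theta x$ and $A'=\theta(A+A\circ Q)$. Then $A'$ is monotone. Moreover, for all $y',z\in\Omega$ and $\rho>0$, the point $y=Q(y')$ satisfies*
$$(1+\theta)\Phi_A(y,z)\le\Phi_{A'}(y',z)+2\varepsilon, \tag{10}$$
$$\chi_A(y,z;\theta\rho)\le\chi_{A'}(y',z;\rho)+\rho\big[2\varepsilon-\Phi_A(y,z)\big]. \tag{11}$$

**Proof.** The identity $Q(x)-Q(w)=\theta(x-w)$ shows that $A\circ Q$, and hence $A'$, is monotone. It also gives
$$\langle A'(X),X-w\rangle=\theta\langle A(X),X-w\rangle+\langle A(Q(X)),Q(X)-Q(w)\rangle .$$
If $X$ has mean $y'$, then $Q(X)$ has mean $y$. Therefore,
$$\Phi_{A'}(y',w)\ge\theta\,\Phi_A(y',w)+\Phi_A(y,Q(w))\qquad\text{for all }w\in\Omega. \tag{12}$$

Write $\phi=\Phi_A(y,z)$. Convexity gives $\phi\le(1-\theta)\Phi_A(a,z)+\theta\Phi_A(y',z)$, and Lemma 2(c) gives $\Phi_A(y,a)\ge-\Phi_A(a,y)$. Since $\Phi_A(a,\cdot)\le\varepsilon$ and $\varepsilon\ge0$, we obtain
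$$\theta\,\Phi_A(y',z)\ge\phi-\varepsilon,\qquad\Phi_A(y,a)\ge-\varepsilon. \tag{13}$$

First take $w=z$ in (12). By concavity and (13), $\Phi_A(y,Q(z))\ge\theta\phi-\varepsilon$. Adding the first inequality of (13) yields (10).

Now take $w=(y'+\rho z)/(1+\rho)$. Concavity, the equality $\Phi_A(y',y')=0$, and (13) give
$$(1+\rho)\,\theta\,\Phi_A(y',w)\ge\rho\,\theta\,\Phi_A(y',z)\ge\rho(\phi-\varepsilon).$$
Furthermore,
$$(1+\rho)Q(w)=y+\rho Q(z)=(1+\theta\rho)\,\frac{y+\theta\rho z}{1+\theta\rho}+(1-\theta)\rho\,a .$$
The two coefficients on the right add up to $1+\rho$. Hence, by concavity and (13),
$$(1+\rho)\Phi_A(y,Q(w))\ge\chi_A(y,z;\theta\rho)-\rho\varepsilon .$$
Multiplying (12) by $1+\rho$ and inserting these two bounds yields (11). ∎

We can now prove the main technical result. It is deterministic and does not depend on how the points $x^j$ are produced.

**Proposition 1.** *Let Assumptions 1 and 2 hold, $\theta\in(0,1)$, and $K=1+1/\theta$. For arbitrary $x^0,\dots,x^m\in\Omega$, define $H_j$ by (5) and $y$ by (6). Then*
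$$\nu(y)\le\big(10+2\ln(2K)\big)\sum_{j=0}^m(j+1)(2\theta)^j\,r_{H_j}(x^j)+\frac V{(2K)^m}. \tag{14}$$

**Proof.** Let $A_j=(2\theta)^jH_j$, so that $A_0=F$ and $A_{j+1}=\theta(A_j+A_j\circ Q_j)$. Let $y^m=x^m$ and $y^j=Q_j(y^{j+1})$, so that $y^0=y$. For every $j<m$, Lemma 3 applies with $(A,a,y')=(A_j,x^j,y^{j+1})$. Put
$$\varepsilon_j=r_{A_j}(x^j)=(2\theta)^jr_{H_j}(x^j),\qquad S=\sum_{j=0}^m\varepsilon_j,\qquad s_j=r_{A_j}(y^j).$$
Taking the supremum over $z$ in (10) and using $s_j\ge0$, we get $s_j\le s_{j+1}+2\varepsilon_j$. Since $s_m=\varepsilon_m$,
$$s_j\le2\sum_{\ell=j}^m\varepsilon_\ell\le2S. \tag{15}$$

In view of (8), fix $z\in\Omega$ with $\langle F(z),y-z\rangle\ge0$. Let $\phi_j=\Phi_{A_j}(y^j,z)$ and $\beta_j=2\varepsilon_j-\phi_j$. By Lemma 2(a), $\phi_0\ge0$, so $\beta_0\le2\varepsilon_0$. By (10),
$$\beta_{j+1}\le2\varepsilon_{j+1}+2\varepsilon_j-(1+\theta)\phi_j\le2\varepsilon_{j+1}+(1+\theta)\beta_j .$$
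By induction,
$$\beta_j\le2(1+\theta)^j(\varepsilon_0+\dots+\varepsilon_j)\le2(1+\theta)^jS. \tag{16}$$

Write $\chi_j(\rho)=\chi_{A_j}(y^j,z;\rho)$. Applying (11) successively, we obtain for $0\le j\le m$ and $\rho>0$,
$$\chi_0(\rho)\le\chi_j(\theta^{-j}\rho)+\rho\sum_{\ell=0}^{j-1}\theta^{-\ell-1}\beta_\ell .$$
The first term is at most $(1+\theta^{-j}\rho)s_j\le s_j+2SK^j\rho$, by (15). By (16) and $K-1=1/\theta$, the second term is at most
$$2S\rho\,\theta^{-1}\sum_{\ell=0}^{j-1}K^\ell=2S\rho(K^j-1).$$
Thus $\chi_0(\rho)\le s_j+4SK^j\rho$.

For $t\in(0,1)$, choose $\rho=t/(1-t)$. Lemma 2(a) gives $t\psi_z(t)\le\Phi_F(y,z_t)=\chi_0(\rho)/(1+\rho)$. Consequently,
$$\psi_z(t)\le\frac{s_j}t+4SK^j\qquad\text{for all }t\in(0,1),\ 0\le j\le m. \tag{17}$$

We use a different index $j$ on each scale. Let $t_j=(2K)^{-j}$. For $j<m$, (17) gives
$$\int_{t_{j+1}}^{t_j}\psi_z\le s_j\ln(2K)+4S\,2^{-j}.$$
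On the remaining interval, (7) and $g(y)\le s_0\le2S$ give $\int_0^{t_m}\psi_z\le2S+Vt_m$. Adding these bounds, we get
$$\int_0^1\psi_z\le\ln(2K)\sum_{j=0}^ms_j+10S+Vt_m .$$
Finally, $\sum_js_j\le2\sum_j(j+1)\varepsilon_j$ by (15), and $S\le\sum_j(j+1)\varepsilon_j$. The result follows from (8). ∎

### 4.1 Plain Averaging

We first state what the gap function alone guarantees.

**Theorem 1.** *Under Assumptions 1 and 2, for every $y\in\Omega$ and $\varepsilon>0$,*
$$g(y)\le\varepsilon\quad\Longrightarrow\quad\nu(y)\le\varepsilon\Big[1+\ln\Big(1+\frac V\varepsilon\Big)\Big].$$

**Proof.** By (7) and (8), $\nu(y)\le\int_0^1\min\{\varepsilon/t,\ \varepsilon+V\}\,dt$. Splitting the integral at $t=\varepsilon/(\varepsilon+V)$ gives the stated value. ∎

For one player, this elementary estimate compares the enlargement of a subdifferential [3] with the $\varepsilon$-subdifferential, two sets that are known to differ. In games, it converts any rate for the gap function into a rate for the Nash gap.

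In particular, Theorem 1 of [19] treats ADM with step sizes proportional to $(k+1)^{-a}$ and averaging weights proportional to $(k+1)^{-a-b}$, where $a>1/2$, $b>0$, and $a+b<1$. It states that the weighted average $\bar x^k$ satisfies $g(\bar x^k)=O(k^{-(1-a-b)})$. We obtain the following.

**Corollary 1.** *Under the conditions of Theorem 1 in [19], $\nu(\bar x^k)=O(k^{-(1-a-b)}\ln k)$. Hence, for every $\epsilon>0$, ADM with suitable $a$ and $b$ produces an $O(k^{-1/2+\epsilon})$-approximate Nash equilibrium.*

### 4.2 Nested Averaging

We need the mirror-prox estimate of [11] in the form of a regret bound. A proof is included in Appendix A.

**Lemma 4.** *Let a Borel mapping $H$ satisfy (1), let its estimates satisfy Assumption 3 with $H$ in place of $F$, and let $0<\alpha\le1/(2L)$. Then the iterates (3) satisfy*
$$\mathbb E\,\mathrm{Reg}_H\le\frac{R^2}{\alpha T}+\frac92\,\alpha(M+\sigma)^2 .$$
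*For $\alpha=\alpha(T)$, the right-hand side is at most $2LR^2/T+5(M+\sigma)R/\sqrt T$.*

Our main result follows.

**Theorem 2.** *Let Assumptions 1–3 hold and put $T=4^m$. Algorithm 1 makes fewer than $4T$ oracle calls, and its output satisfies*
$$\mathbb E\,\nu(y)\le148\,\frac{LR^2}T+162\,\frac{(M+\sigma)R}{\sqrt T}.$$

**Proof.** Stage $j$ makes $2\cdot2^jT_j=2^{1-j}T$ calls, and these numbers add up to less than $4T$.

By induction on (5), every $H_j$ satisfies (1) with the same $L$ and $M$. Its estimate is unbiased. By convexity of $\|\cdot\|_*^2$, the mean squared error of this estimate is at most $\sigma^2$. We apply Lemma 4 conditionally on the earlier stages to obtain
$$\mathbb E\,\mathrm{Reg}_{H_j}\le4^j\,\frac{2LR^2}T+2^j\,\frac{5(M+\sigma)R}{\sqrt T}.$$

For $\theta=1/16$, we have $2K=34$ and $10+2\ln34<18$. Inequalities (14) and (9) now give
$$\mathbb E\,\nu(y)\le18\sum_{j\ge0}(j+1)\Big[2^{-j}\,\frac{2LR^2}T+4^{-j}\,\frac{5(M+\sigma)R}{\sqrt T}\Big]+\frac VT .$$
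It remains to use $\sum_j(j+1)2^{-j}=4$, $\sum_j(j+1)4^{-j}=16/9$, and (2). ∎

**Remark 3.** In the Euclidean setup, the order of each term is optimal among dimension-independent bounds for methods that depend deterministically on the oracle's answers. With one player, $\nu$ is the optimization error, whose worst case after $k$ calls is of order at least $(M+\sigma)R/\sqrt k$ [17]. In a two-player zero-sum game, $2\nu$ dominates the duality gap, whose worst case is of order at least $LR^2/k$ [18]. Thus, for the Nash gap, general monotone games have the same oracle complexity as zero-sum games, up to an absolute constant.

**Remark 4.** Mirror-prox can be replaced by any method that guarantees $r_H=O(T^{-p})$, $p>0$, uniformly on a class of mappings closed under (5). For $\theta<4^{-p}/2$, the resulting series in (14) converges and $(2K)^{-m}\le T^{-p}$. The same construction therefore gives $\nu(y)=O(T^{-p})$.

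We next account for communication. In one *time step*, each player may query its own subgradient once and send its neighbors at most one joint action.

**Corollary 2.** *Let Assumptions 1–4 hold in the Euclidean setup. Within $k\ge7\Delta$ time steps, the players can compute $y\in\Omega$ such that*
$$\mathbb E\,\nu(y)=O\Big(\frac{\Delta LR^2}k+MR\sqrt{\frac\Delta k}+\frac{\sigma R}{\sqrt k}\Big),$$
*with an absolute constant.*

**Proof.** Replace each oracle call by the average of $\Delta$ calls at the same point. This replaces $\sigma$ by $\sigma/\sqrt\Delta$, and all calls together take fewer than $4\Delta T$ steps. Relaying the points $w_t$ and $u_{t+1}$ takes $2\Delta\sum_jT_j<3\Delta T$ steps. Apply Theorem 2 with the largest $T=4^m$ for which $7\Delta T\le k$, so that $T>k/(28\Delta)$. ∎

**Remark 5.** In Theorem 2, the maximum over the players cannot be replaced by their sum. Consider the Euclidean setup with $\Omega_i=[-1,1]$, $u_0=0$, and $J_i(x)=|\sum_\ell x_\ell-c|$ for all $i$, where $|c|<n/2$. Here $L=0$, $M=2\sqrt n$, and $R=\sqrt n$.

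An exact evaluation of $F$ only compares $\sum_\ell x_\ell$ with $c$. Against a deterministic method making $k$ evaluations, an adversary can keep an open interval of values of $c$ of length at least $n2^{-k}$ consistent with all answers. If $n\ge2^{k+2}$, one of these values is at distance at least $1$ from $\sum_\ell y_\ell$. By symmetry, suppose $\sum_\ell y_\ell\ge c+1$. Then player $i$ can gain at least $\min\{1,1+y_i\}\ge(1+y_i)/2$. These gains add up to at least $n/4=MR/8$, however large $k$ is.

## 5 Example

We show that the logarithm in Theorem 1 is attained by the averaged iterates of mirror-prox. In particular, stage $0$ of Algorithm 1 alone does not achieve the rate of Theorem 2.

**Theorem 3.** *Consider the Euclidean setup with $\Omega=[-1,1]^2\times[0,1]$ and $u_0=(1,0,0)$. For every $T\ge1040$ and $\alpha\ge32/T$, there is a three-player game satisfying Assumptions 1 and 2 with $L=1$ and $M=0$ in which method (3), run on $F$ with exact gradients, has*
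$$\nu(\bar w)\ge\frac{\ln(8\alpha T)}{64\,\alpha T}.$$

**Proof.** Let $\delta=1/(8\alpha T)\le1/256$. For $x\in\Omega$, put
$$\zeta=x_1+\mathrm ix_2\in\mathbb C,\qquad b=(3/4-|\zeta|)_+,\qquad p=x_3+\sqrt\delta,$$
and define
$$J_1=\delta\big(\tfrac12x_1^2-64x_1x_2\big),\qquad J_2=\delta\big(\tfrac12x_2^2+64x_1x_2\big),\qquad J_3=-\delta b^2\ln p .$$
Each cost is convex in its player's action, and
$$F_1+\mathrm iF_2=\delta(1+64\mathrm i)\zeta,\qquad F_3=-\delta b^2/p .$$

We first verify (1). For $x,x'\in\Omega$, the inequality of arithmetic and geometric means gives
$$\Big(\frac{b^2}p-\frac{b'^2}{p'}\Big)(p-p')=b^2+b'^2-b^2\frac{p'}p-b'^2\frac p{p'}\le(b-b')^2\le|\zeta-\zeta'|^2 .$$
The first two players contribute exactly $\delta|\zeta-\zeta'|^2$ to $\langle F(x)-F(x'),x-x'\rangle$, so $F$ is monotone. Since $b\le3/4$ and $p\ge\sqrt\delta$,
$$\|F(x)-F(x')\|\le\big(65\delta+\tfrac32\sqrt\delta\big)|\zeta-\zeta'|+\tfrac9{16}|x_3-x_3'|\le\|x-x'\| .$$

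Next we compute the iterates. Let $q=\alpha\delta(1+64\mathrm i)=(1+64\mathrm i)/(8T)$. Then $|q|^2\le65/T^2\le1/(16T)$ and $|1-q|^2=1-1/(4T)+|q|^2$. It follows that
$$1-\frac1{8T}\le|1-q|\le1-\frac1{16T}.$$
Hence both $|1-q|$ and $|1-q+q^2|$ lie in $[1-1/(4T),\,1]$. As $(1-1/(4T))^T\ge3/4$, induction shows that
$$\zeta(w_t)=(1-q)\zeta(u_t),\qquad\zeta(u_{t+1})=\zeta(u_t)-q\zeta(w_t)=(1-q+q^2)\zeta(u_t),$$
and that all these points have $3/4\le|\zeta|\le1$ and $x_3=0$. Indeed, at such points $F_3=0$, and the projections are inactive.

Telescoping gives $Tq\,\zeta(\bar w)=\zeta(u_0)-\zeta(u_T)$. Since $T|q|\ge8$, we get $|\zeta(\bar w)|\le1/4$, and so $b\ge1/2$ at $\bar w$. By moving from $0$ to $1$, the third player gains at least
$$\frac\delta4\ln\frac{1+\sqrt\delta}{\sqrt\delta}\ge\frac\delta8\ln\frac1\delta,$$
which is the stated bound. ∎

In this game $V\le9$, and for $\alpha\le1/2$, Lemma 4 gives $g(\bar w)\le6/(\alpha T)$. Theorem 1 is therefore sharp up to a constant factor.

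The game also belongs to every class with $L=1$ and $M,\sigma\ge0$. With the step size (4), the worst-case Nash gap of mirror-prox is thus of order at least $\ln T/T$ when $M=\sigma=0$, and at least $\ln T/\sqrt T$ when $M+\sigma=1$. Algorithm 1 attains $O(1/T)$ and $O(1/\sqrt T)$, respectively.

## 6 Conclusion

This work determines the cost of passing from the gap function to approximate Nash equilibria in merely monotone games. For a given point the cost is one logarithm, which improves the guarantee for the distributed method of [19] from $O(k^{-1/4+\epsilon})$ to $O(k^{-1/2+\epsilon})$. Nested averaging reduces the cost to a constant and attains the optimal rate for the Nash gap under nonsmoothness and noise. The procedure needs its horizon in advance and relays exact joint actions, and we have not optimized its constants. Future research directions include a single-loop version based on one consensus step per iteration, and the exact dependence on $n$ for the sum of the players' gains.

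## A Proof of Lemma 4

The argument follows [11]. The optimality condition for $u^+=\mathcal P_u(\xi)$ reads
$$\langle\xi,u^+-z\rangle\le B(u,z)-B(u^+,z)-B(u,u^+)\qquad\text{for all }z\in\Omega. \tag{18}$$
Apply (18) to $u_{t+1}$ with test point $z$, and to $w_t$ with test point $u_{t+1}$. Adding the two inequalities and using $B(u,v)\ge\frac12\|u-v\|^2$, we get
$$\begin{aligned}\alpha\langle\eta_t,w_t-z\rangle&\le B(u_t,z)-B(u_{t+1},z)+\alpha\langle\eta_t-\xi_t,w_t-u_{t+1}\rangle-\tfrac12\|w_t-u_{t+1}\|^2-\tfrac12\|w_t-u_t\|^2\\&\le B(u_t,z)-B(u_{t+1},z)+\tfrac{\alpha^2}2\|\eta_t-\xi_t\|_*^2-\tfrac12\|w_t-u_t\|^2 .\end{aligned}$$

Let $e_t=H(w_t)-\eta_t$ and $e_t'=H(u_t)-\xi_t$. By (1),
$$\|\eta_t-\xi_t\|_*^2\le4\big(L^2\|w_t-u_t\|^2+M^2+\|e_t\|_*^2+\|e_t'\|_*^2\big).$$
Since $2\alpha^2L^2\le1/2$, it follows that
$$\alpha\langle\eta_t,w_t-z\rangle\le B(u_t,z)-B(u_{t+1},z)+2\alpha^2\big(M^2+\|e_t\|_*^2+\|e_t'\|_*^2\big). \tag{19}$$

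Define the auxiliary sequence $v_0=u_0$, $v_{t+1}=\mathcal P_{v_t}(\alpha e_t)$. By (18) and Young's inequality,
$$\alpha\langle e_t,v_t-z\rangle\le B(v_t,z)-B(v_{t+1},z)+\tfrac{\alpha^2}2\|e_t\|_*^2. \tag{20}$$
We have $\langle H(w_t),w_t-z\rangle=\langle\eta_t,w_t-z\rangle+\langle e_t,v_t-z\rangle+\langle e_t,w_t-v_t\rangle$. Summing (19) and (20) over $t$, using $2B(u_0,z)\le R^2$, and maximizing over $z$, we obtain
$$\alpha T\,\mathrm{Reg}_H\le R^2+\alpha^2\sum_{t=0}^{T-1}\big(2M^2+\tfrac52\|e_t\|_*^2+2\|e_t'\|_*^2\big)+\alpha\sum_{t=0}^{T-1}\langle e_t,w_t-v_t\rangle .$$

The points $w_t$ and $v_t$ are determined before $\eta_t$ is drawn, so the last sum has zero mean. Taking expectations proves the first claim, because $2M^2+\frac92\sigma^2\le\frac92(M+\sigma)^2$. The second claim follows from $1/\alpha(T)\le2L+2(M+\sigma)\sqrt T/R$ and $\alpha(T)(M+\sigma)\le R/(2\sqrt T)$. ∎
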